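\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\B}{\mathcal{B}}
\journal{}

\begin{document}

\begin{frontmatter}
\title{A short proof of equilibrium existence for fuzzy abstract economies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We derive Patriche's equilibrium theorem for fuzzy abstract economies with almost w-upper semicontinuous correspondences from an elementary identity for graph closures and a single application of the Kakutani--Fan--Glicksberg theorem. Several of the original hypotheses are not needed.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Zadeh's fuzzy sets \cite{Z} allow the constraints and preferences of an agent to hold only to a degree. They can be combined with the abstract economies of Debreu \cite{D}, Shafer and Sonnenschein \cite{SS} and Yannelis and Prabhakar \cite{YP}. Patriche \cite{P} did this for Yuan's model \cite{Y}, in which each agent has two constraint correspondences. The main equilibrium theorem of that paper, \cite[Theorem 2]{P}, imposes its regularity conditions on the enlargements $T^V(x)=(T(x)+V)\cap D$ of the correspondences $T$ involved, where $V$ is a neighborhood of $0$ and $D$ is compact. Its non-fuzzy counterpart is due to Herv\'es-Beloso and Patriche \cite[Theorem 4.1]{HP}.

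The only earlier argument known to us is the one these two papers share. It glues two correspondences together, checks the semicontinuity of the closed enlargements of the result, and invokes a special fixed point theorem \cite[Theorem 3.1]{HP}. That theorem is proved by applying Himmelberg's theorem \cite{H} for every system of neighborhoods and passing to a limit of approximate fixed points.

We show that approximate fixed points are unnecessary. The graph closures of the enlargements intersect exactly in the graph closure of $T$, cut down to $D$. The hypotheses therefore already provide correspondences with closed graphs and nonempty convex values. We glue these and apply the Kakutani--Fan--Glicksberg theorem, the compact case of Himmelberg's theorem, once. Taking closures before gluing also repairs a gap in the earlier argument (Example 1).

One inclusion of our identity is \cite[Lemma 2]{P}, a variant of a lemma of Yuan; we reprove it. The simplification comes from the opposite inclusion, which transfers convexity. The gluing device is classical: see Gale and Mas-Colell \cite{GM} and Yannelis and Prabhakar \cite{YP}. Related results for upper semicontinuous and discontinuous preferences are in \cite{YT} and \cite{HY}.

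Section 2 fixes the notation. Section 3 proves two lemmas, from which the main theorem follows in Section 4. That section also treats the other two equilibrium theorems of \cite{P}, the last of which needs an additional hypothesis. References to \cite{P} and \cite{HP} are to the arXiv versions.

\section{Preliminaries and notation}

Let $X$ be a topological space and $Y$ a subset of a Hausdorff locally convex space $E$. We write $\B(E)$ for the family of open absolutely convex neighborhoods of $0$ in $E$. For a correspondence $T:X\to 2^Y$ and $U\subset X$, put $T(U)=\bigcup_{u\in U}T(u)$. The graph of $T$ is $\Gr T$, and $\overline{T}$ is the correspondence whose graph is the closure of $\Gr T$ in $X\times Y$. Since $V=-V$ for $V\in\B(E)$, this means that, for $y\in Y$,
\begin{equation}\label{adh}
y\in\overline{T}(x)\iff
\begin{array}{l}
y\in T(U)+V\ \text{ for every neighborhood $U$ of $x$}\\
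\text{and every $V\in\B(E)$.}
\end{array}
\end{equation}
We call $T$ \emph{upper semicontinuous} if $\{x:T(x)\subset O\}$ is open for every open $O\subset Y$.

A \emph{fuzzy set} on $Y$ is a function $A:Y\to[0,1]$, and its \emph{$q$-cut} is $(A)_q=\{y:A(y)\ge q\}$. The fuzzy sets on $Y$ form the collection $\mathcal{F}(Y)$.

Apart from elementary topology, we use only the following result.

\begin{theorem}[Kakutani--Fan--Glicksberg \cite{F,G}]
Let $D$ be a nonempty compact convex subset of a Hausdorff locally convex space. If $T:D\to2^D$ has a closed graph and nonempty convex values, then $x^*\in T(x^*)$ for some $x^*\in D$.
\end{theorem}

\section{Graph closures with respect to a compact set}

Let $D\subset Y$ be compact. For $T:X\to2^Y$ and a neighborhood $V$ of $0$, set
\[
T^V(x)=(T(x)+V)\cap D .
\]
In \cite{P}, $T$ is called \emph{almost w-upper semicontinuous with respect to $D$} when $\overline{T^V}$ is upper semicontinuous for all $V$ in some base of open symmetric neighborhoods of $0$. We shall not use this property. It holds for every $T$, because $\overline{T^V}$ has a closed graph and takes its values in the compact set $D$.

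\begin{lemma}
For every $T:X\to2^Y$ and $x\in X$,
\[
\overline{T}(x)\cap D=\bigcap_{V\in\B(E)}\overline{T^V}(x).
\]
If all the sets on the right are nonempty and convex, so is $\overline{T}(x)\cap D$.
\end{lemma}

\begin{proof}
Let $U$ range over the neighborhoods of $x$ and $V$ over $\B(E)$. If $y\in\overline{T}(x)\cap D$, then \eqref{adh} gives $y\in(T(U)+V)\cap D=T^V(U)$ for all $U$ and $V$. Hence $y\in\overline{T^V}(x)$ for all $V$.

Conversely, let $y$ lie in the intersection. Then $y\in D$, since $D$ is closed. Applying \eqref{adh} to $T^{V/2}$ gives $y\in T^{V/2}(U)+V/2\subset T(U)+V$ for all $U$ and $V$. Hence $y\in\overline{T}(x)$.

The last assertion holds because the sets $\overline{T^V}(x)$ are compact and directed downward by inclusion.
\end{proof}

The second lemma is the classical gluing argument, written for closed graphs.

\begin{lemma}
For each $i$ in a nonempty set $I$, let $D_i$ be a nonempty compact convex subset of a Hausdorff locally convex space $E_i$. Let $W_i$ be open in $D=\prod_{j\in I}D_j$, and let $F_i,G_i:D\to2^{D_i}$ have closed graphs. Suppose that:
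\begin{enumerate}
\item[1)] for $x\notin W_i$, the set $G_i(x)$ is nonempty and convex;
\item[2)] for $x\in W_i$, the set $F_i(x)\cap G_i(x)$ is nonempty and convex and does not contain $x_i$.
\end{enumerate}
Then some $x^*\in D$ satisfies $x^*\notin W_i$ and $x_i^*\in G_i(x^*)$ for all $i\in I$.
\end{lemma}

\begin{proof}
Put $T_i(x)=F_i(x)\cap G_i(x)$ for $x\in W_i$, and $T_i(x)=G_i(x)$ otherwise. The set
\[
\Gr T_i=\Gr G_i\cap\bigl(\Gr F_i\cup((D\setminus W_i)\times D_i)\bigr)
\]
is closed. Thus $x\mapsto\prod_iT_i(x)$ has a closed graph and nonempty convex values in the compact convex set $D\subset\prod_iE_i$. By Theorem 1 it has a fixed point $x^*$. Condition 2) excludes $x^*\in W_i$, and so $x_i^*\in T_i(x^*)=G_i(x^*)$.
\end{proof}

\section{Existence of fuzzy equilibria}

\subsection{The model}

We use the model of \cite{P}. Each agent $i$ in a nonempty set $I$ has a nonempty set of actions $X_i$ in a Hausdorff locally convex space $E_i$, and $X=\prod_iX_i$.

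\begin{definition}
A \emph{fuzzy abstract economy} $\Gamma=(X_i,A_i,B_i,P_i,a_i,b_i,p_i)_{i\in I}$ assigns to agent $i$ fuzzy constraints $A_i,B_i:X\to\mathcal{F}(X_i)$, a fuzzy preference $P_i:X\to\mathcal{F}(X_i)$, and thresholds $a_i,b_i,p_i:X\to(0,1]$.
\end{definition}

Only the cuts matter. We write
\begin{gather*}
A_i'(x)=(A_i(x))_{a_i(x)},\quad B_i'(x)=(B_i(x))_{b_i(x)},\quad P_i'(x)=(P_i(x))_{p_i(x)},\\
H_i(x)=A_i'(x)\cap P_i'(x),\qquad W_i=\{x\in X:H_i(x)\ne\emptyset\}.
\end{gather*}
Arbitrary correspondences arise as cuts, by taking indicator functions.

\begin{definition}
A point $x^*\in X$ is a \emph{fuzzy equilibrium} of $\Gamma$ if $x_i^*\in\overline{B_i'}(x^*)$ and $H_i(x^*)=\emptyset$ for all $i\in I$.
\end{definition}

\subsection{Equilibrium theorems}

The following is the main theorem. Enlargements for agent $i$ are formed with respect to $D_i$.

\begin{theorem}
Suppose that the fuzzy abstract economy $\Gamma$ satisfies, for each $i\in I$:
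\begin{enumerate}
\item[1)] $D_i$ is a nonempty compact convex subset of $X_i$;
\item[2)] $H_i(x)\subset B_i'(x)$ for all $x\in X$;
\item[3)] $W_i$ is open in $X$;
\item[4)] $\overline{H_i^V}(x)$ is nonempty and convex for all $x\in W_i$ and $V\in\B(E_i)$;
\item[5)] $\overline{(B_i')^V}(x)$ is nonempty and convex for all $x\in X$ and $V\in\B(E_i)$;
\item[6)] $x_i\notin\overline{H_i}(x)$ for all $x\in W_i$.
\end{enumerate}
Then $\Gamma$ has a fuzzy equilibrium in $D=\prod_iD_i$.
\end{theorem}

\begin{proof}
For $x\in D$, put
\[
F_i(x)=\overline{H_i}(x)\cap D_i,\qquad G_i(x)=\overline{B_i'}(x)\cap D_i .
\]
Both graphs are closed by construction, and $F_i(x)\cap G_i(x)=F_i(x)$ by 2). By 5) and Lemma 1, $G_i(x)$ is nonempty and convex. For $x\in W_i\cap D$, the set $F_i(x)$ is nonempty and convex by 4) and Lemma 1, and it omits $x_i$ by 6). By 3), Lemma 2 applies with the open sets $W_i\cap D$. The point it provides is a fuzzy equilibrium.
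\end{proof}

\begin{remark}
Each condition above follows from the condition with the same number in \cite[Theorem 2]{P}, and the conclusion is the same. That theorem also assumes that $X_i$ is compact and convex, that all three cuts are convex, that $B_i'(x)\neq\emptyset$, that 6) holds on all of $X$, and that $H_i$ and $B_i'$ are almost w-upper semicontinuous. Theorem 2 likewise contains \cite[Theorem 4.1]{HP}. Its case $P_i'\equiv\emptyset$ gives the fixed point theorem \cite[Theorem 3.1]{HP}, quoted as \cite[Theorem 1]{P}.

Since $W_i$ is open, the closure in 4) may be formed over $X$ or over $W_i$. We read condition 4) of \cite{P} as a condition on $W_i$. Requiring it on all of $X$ would only strengthen the hypotheses. In fact it would make those of \cite{P} inconsistent, since Lemma 1 and Theorem 1 would give a point with $x_i\in\overline{H_i}(x)$ for all $i$.
\end{remark}

The proofs in \cite{P,HP} first glue $H_i$ and $B_i'$, and then assert that the graph closure of the glued correspondence has a fixed point. This can fail.

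\begin{example}
Take one agent and $X=D=[0,1]$. Let $P'\equiv\{1\}$, and let $A'(x)=B'(x)$ be $[0,1]$ for $x<\frac12$ and $\{0\}$ for $x\ge\frac12$. Then $W=[0,\frac12)$ and $H=\{1\}$ on $W$. For $V=(-\varepsilon,\varepsilon)$ we have $\overline{H^V}(x)=[1-\varepsilon,1]\cap D$ on $W$. The set $\overline{(B')^V}(x)$ is $[0,1]$ for $x\le\frac12$ and $[0,\varepsilon]\cap D$ for $x>\frac12$. All hypotheses of \cite[Theorem 2]{P} hold, and $\frac12$ is the unique equilibrium.

The correspondence $T$ equal to $H$ on $W$ and to $B'$ elsewhere is $\{1\}$ for $x<\frac12$ and $\{0\}$ for $x\ge\frac12$. Hence $\overline{T}(\frac12)=\{0,1\}$, and $\overline{T}$ has no fixed point. Closing first and gluing afterwards gives the value $[0,1]$ at $\frac12$.
\end{example}

The same two lemmas prove the theorem on dual pairs, \cite[Theorem 3]{P}. Its semicontinuity assumptions can be omitted, and its condition on the pair $(A_i',P_i')$ is needed for just one neighborhood.

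\begin{theorem}
Suppose that, for each $i\in I$, conditions 1), 2), 3) and 5) of Theorem 2 hold, together with the following:
\begin{enumerate}
\item[a)] $P_i'(x)\subset D_i$ and $x_i\notin\overline{P_i'}(x)$ for all $x\in X$;
\item[b)] for some $V_i\in\B(E_i)$, the correspondence $R_i(x)=(A_i'(x)+V_i)\cap P_i'(x)$ is such that $\overline{R_i}(x)$ is convex for all $x\in W_i$.
\end{enumerate}
Then $\Gamma$ has a fuzzy equilibrium in $D$.
\end{theorem}

\begin{proof}
Keep $G_i$ as in the proof of Theorem 2, and let $F_i$ be the restriction of $\overline{R_i}$ to $D$. By a), $F_i(x)\subset\overline{P_i'}(x)\subset D_i\setminus\{x_i\}$. For $x\in W_i\cap D$, the convex set $F_i(x)\cap G_i(x)$ contains the nonempty set $H_i(x)$, by 2) and a). Apply Lemma 2.
\end{proof}

The remaining result, \cite[Theorem 4]{P}, concerns the e-USCS-property. This is condition 3) of Theorem 4 below, where we make explicit that the selections have nonempty values on $W_i$. The statement in \cite{P} assumes no relation between $H_i$ and $B_i'$, and it is false without one.

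\begin{example}
Take one agent, $X=[0,1]$, $A'\equiv[0,1]$ and $B'\equiv\{0\}$. Let $P'(x)=\{1\}$ for $x<\frac12$ and $P'(x)=\emptyset$ otherwise. The hypotheses of \cite[Theorem 4]{P} hold, with the selection $S\equiv\{1\}$ for every neighborhood. An equilibrium would have to be $0$, but $H(0)\ne\emptyset$.
\end{example}

Adding condition 4) below corrects the statement. For this result we keep the limiting step of \cite{P}.

\begin{theorem}
Suppose that the fuzzy abstract economy $\Gamma$ satisfies, for each $i\in I$:
\begin{enumerate}
\item[1)] $X_i$ is compact and convex, and $W_i$ is open;
\item[2)] $C_i(x)=\cl B_i'(x)$ is upper semicontinuous with nonempty convex values;
\item[3)] for every $V_i\in\B(E_i)$ there is an upper semicontinuous $S_i:X\to2^{X_i}$ such that, for $x\in W_i$, the set $S_i(x)$ is nonempty and convex, $S_i(x)\subset\cl H_i(x)+V_i$, and $x_i\notin\cl S_i(x)$;
\item[4)] $H_i(x)\subset C_i(x)$ for all $x\in X$.
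\end{enumerate}
Then $\Gamma$ has a fuzzy equilibrium.
\end{theorem}

\begin{proof}
An upper semicontinuous $S$ satisfies $\overline{S}(x)=\cl S(x)$. Indeed, for each $V$ one can take $U$ in \eqref{adh} with $S(U)\subset S(x)+V$, which gives $\overline{S}(x)\subset S(x)+2V$. In particular $\Gr C_i$ is closed, hence compact.

Fix $V=(V_i)\in\prod_i\B(E_i)$ and choose $S_i$ as in 3). Put $F_i=\overline{S_i}$ and $G_{i,V}(x)=(C_i(x)+\cl V_i)\cap X_i$. The graph of $G_{i,V}$ is closed, because $\Gr C_i+(\{0\}\times\cl V_i)$ is the sum of a compact set and a closed set. Its values are nonempty and convex. For $x\in W_i$, the convex set $F_i(x)\cap G_{i,V}(x)$ contains $S_i(x)$ and omits $x_i$, by 3) and 4). By Lemma 2 with $D_i=X_i$, the compact set
\[
Q_V=\{x\in X:\ x\notin W_i\text{ and }x_i\in G_{i,V}(x)\text{ for all }i\}
\]
is nonempty. These sets are directed downward, so they have a common point $x^*$. For each $i$ we have $x^*\notin W_i$, and $x_i^*\in C_i(x^*)+2V_i$ for every $V_i$. Hence $x_i^*\in C_i(x^*)\subset\overline{B_i'}(x^*)$.
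\end{proof}

\end{document}
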